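# QoS-Based Secret Transmit Beamforming With Correlation-Based CSI: Sharp Conditions for Exact Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the joint design of a transmit beamformer and artificial noise (AN) under signal-to-interference-and-noise ratio (SINR) constraints. A transmitter with $N$ antennas knows the channel correlation matrices of one intended receiver and $M$ noncolluding eavesdroppers. For white channel covariances, Liao, Chang, Ma, and Chi proved that semidefinite relaxation (SDR) is exact when $M<N$ and the intended receiver's mean channel lies outside the span of the eavesdroppers' means. We replace the span by the interior of the absolutely convex hull, after normalizing each mean by its channel's standard deviation, and we remove the limit on $M$. When the intended receiver's SINR target exceeds the eavesdroppers' limit, this is the best possible guarantee covering all eavesdroppers in the hull and all noise powers. For arbitrary correlation matrices, let $c_b$ be the ratio of the intended receiver's two largest eigenvalues, and let $c_e$ bound the eavesdroppers' condition numbers. SDR is exact if $c_b>1$ and $c_e\le c_b$. For fixed rational $c_e>c_b$, the designs are NP-hard, and the worst-case SDR ratio for SINR maximization is exactly $c_b/c_e$. Finally, for white covariances and independent isotropic Gaussian means, SDR is exact with high probability, simultaneously for all noise powers, with exponentially many eavesdroppers. We determine the critical exponent for this property.

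**Index Terms**—Artificial noise, channel correlation, physical-layer secrecy, rank-one solutions, semidefinite relaxation.

## I. INTRODUCTION

A multi-antenna transmitter can protect a message by steering it toward the intended receiver (Bob) and by sending artificial noise (AN) toward the eavesdroppers (Eves) [2]. Liao, Chang, Ma, and Chi [1] optimized the two jointly under quality-of-service (QoS) constraints. They showed that the resulting power minimization and SINR maximization designs are NP-hard. They also proved that semidefinite relaxation (SDR) is exact in three cases [1, Props. 1 and 3]:

- **C1)** Bob's instantaneous channel state information (CSI) is known, with a nondegeneracy assumption for SINR maximization.
- **C2)** All channel covariances are white, there are fewer Eves than antennas, and Bob's mean channel is outside the span of the Eves' means.
- **C3)** There are at most two Eves. This case rests on rank reduction [3].

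Their Example 2 reports rank-one solutions in every trial of a setting covered by none of these cases.

Later rank-one results treat secrecy rates, multi-antenna Eves, and energy harvesting [4]–[6], as well as robust downlink design [7]. In those works the intended channel is known or confined to a norm ball. Without AN, the case of a known channel is an instance of Sagnol's theorem on packing semidefinite programs (SDPs) with a rank-one objective [8]. For objectives of higher rank and no AN, Zhang and So [9] proved exactness for two protected receivers, and the classical approximation guarantee loses a factor logarithmic in the number of constraints [10]. General exactness tests appear in [11], [12], and [11] proves exactness for a class of random quadratic programs with polynomially many constraints. We know of no earlier extension of C2) that explains the observation in [1].

This paper gives one exactness condition that contains both C1) and C2), and then determines how far its consequences extend.

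1. For white covariances, Bob's normalized mean only has to avoid the interior of the absolutely convex hull of the Eves' normalized means. The number of Eves is arbitrary. This condition is necessary for a guarantee covering all Eves in that hull and all noise powers.
2. For arbitrary correlation matrices, it suffices that the ratio $c_b$ of Bob's two largest eigenvalues exceed one and be at least every Eve's condition number. This explains the observation in [1, Example 2].
3. If condition numbers up to a fixed $c_e>c_b$ are allowed, both designs are NP-hard. SINR maximization still admits an approximation factor $c_b/c_e$, independent of the numbers of antennas and Eves. This factor is optimal relative to SDR.
4. For white covariances and independent isotropic Gaussian means, we find the exact exponential growth rate of the number of Eves at which exactness for all noise powers is lost.

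The converse results for power minimization assume that Bob's SINR target exceeds the Eves' limit. All converse results use specially chosen noise powers, so they do not assert failure at a prescribed noise level. Case C3) is independent of our conditions.

Several ingredients have precedents. Feasibility tests that do not depend on the right-hand sides of the constraints are used in [11]. The absolutely convex hull is the Elfving set of optimal experimental design [13]; see also [8]. The encoding of three colors by cube roots of unity is used in [14]. Our probabilistic argument uses large deviations for random polytopes, as in [15], and the link between halfspace depth and random convex hulls [16].

Section II states the model. Sections III and IV treat the two designs, Section V gives extensions, and Section VI concludes. Proofs are in the Appendix.

We write $(\cdot)^H$ for the conjugate transpose, $e_j$ for the $j$th unit vector, and $A\succeq0$ for a positive semidefinite matrix. The eigenvalues of a Hermitian $N\times N$ matrix are $\lambda_1(A)\ge\dots\ge\lambda_N(A)$. A subset of $\mathbb C^N$ is *absolutely convex* if it is convex and invariant under multiplication by scalars of modulus one. Interiors are taken in $\mathbb C^N$.

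## II. PROBLEM FORMULATION

### A. Signal Model and QoS Measure

The transmitter has $N\ge2$ antennas. It sends a unit-power symbol along $w\in\mathbb C^N$, together with independent AN of covariance $\Sigma\succeq0$. Index $0$ denotes Bob, and indices $1,\dots,M$ denote the Eves, who do not collude. Receiver $m$ has one antenna, channel correlation matrix $R_m\succeq0$, and noise power $\eta_m>0$. We assume $R_0\ne0$. As in [1],

$$\mathrm{SINR}_m(w,\Sigma)=\frac{w^HR_mw}{\operatorname{Tr}(R_m\Sigma)+\eta_m}.$$

The *white model* is

$$R_0=hh^H+\sigma_0^2I,\qquad R_m=g_mg_m^H+\sigma_m^2I,\quad m=1,\dots,M, \tag{1}$$

where $h$ and $g_m$ are the mean channels and $\sigma_m\ge0$. Dividing $R_m$ and $\eta_m$ by the same positive number leaves the SINR unchanged. If all $\sigma_m$ are positive, we may therefore replace the means by $h/\sigma_0$ and $g_m/\sigma_m$ and set every $\sigma_m=1$. We call this the *normalized white model*.

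### B. The Design Formulations

Let $\gamma_b,\gamma_e,P_{\max}>0$.

**Formulation 1 (power minimization):** Minimize $\|w\|^2+\operatorname{Tr}\Sigma$ subject to $\mathrm{SINR}_0\ge\gamma_b$ and $\mathrm{SINR}_m\le\gamma_e$ for all $m\ge1$.

**Formulation 2 (SINR maximization):** Maximize $\mathrm{SINR}_0$ subject to $\|w\|^2+\operatorname{Tr}\Sigma\le P_{\max}$ and $\mathrm{SINR}_m\le\gamma_e$ for all $m\ge1$.

SDR replaces $ww^H$ by an arbitrary $W\succeq0$. By compactness, each design and each relaxation attains its optimum whenever it is feasible. We call an SDR *exact* if it is infeasible or has an optimal solution with $W$ of rank one.

## III. OPTIMIZATION IN THE POWER MINIMIZATION DESIGN

### A. Hardness of the Design

We first show that the design is hard as soon as an Eve's normalized mean may be longer than Bob's.

**Lemma 1:** *Fix rational numbers $0\le K_b<K_e$ and $\gamma_b>\gamma_e>0$. Formulations 1 and 2 are strongly NP-hard on normalized white instances with $\|h\|^2=K_b$ and $\|g_m\|^2\le K_e$ for all $m$. If $K_b>0$, this remains true when only one Eve has $\|g_m\|^2>K_b$.*

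The proof is in Appendix B. In these instances $\lambda_1(R_0)/\lambda_2(R_0)=1+K_b$, and the Eves' condition numbers are at most $1+K_e$.

### B. Exactness of the Semidefinite Relaxation

Put $b_0=\gamma_b\eta_0$ and $b_m=\gamma_e\eta_m$ for $m\ge1$. The SDR of Formulation 1 is

$$\begin{aligned}\min_{W,\Sigma\succeq0}\quad&\operatorname{Tr}(W+\Sigma)\\ \text{s.t.}\quad&\operatorname{Tr}\big(R_0(W-\gamma_b\Sigma)\big)\ge b_0,\\&\operatorname{Tr}\big(R_m(W-\gamma_e\Sigma)\big)\le b_m,\quad m=1,\dots,M.\end{aligned}\tag{2}$$

We say that the *exchange condition* holds if there are matrices $X,\Xi\succeq0$ and a subspace $\mathcal S$ of dimension $N-1$ such that, for all nonzero $z\in\mathcal S$ and all $m\ge1$,

$$\operatorname{Tr}\big(R_0(X-\gamma_b\Xi)\big)=1,\tag{3a}$$

$$(z^HR_0z)\operatorname{Tr}(X+\Xi)<\|z\|^2,\tag{3b}$$

$$(z^HR_0z)\operatorname{Tr}\big(R_m(X-\gamma_e\Xi)\big)\le z^HR_mz.\tag{3c}$$

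In words, any beam in $\mathcal S$ can be traded for a multiple of the signal and AN pair $(X,\Xi)$. The trade saves power and harms no SINR constraint. The condition does not involve the noise powers. When $\Xi=0$, it does not involve $\gamma_b$ or $\gamma_e$ either.

For the white model, define

$$\nu(y)=\inf\Big\{\sum_{m=1}^M\sigma_m|c_m|\ :\ c\in\mathbb C^M,\ \sum_{m=1}^Mc_mg_m=y\Big\},$$

with $\nu(y)=\infty$ outside the span of the $g_m$. This value is computed by a second-order cone program.

**Proposition 1:** *If the exchange condition holds, then every optimal solution of (2) has $W$ of rank one, whatever the noise powers. The condition holds with $\Xi=0$ in each of the following cases.*

- ***E1)*** *(Arbitrary correlation matrices) $\lambda_1(R_0)>\lambda_2(R_0)$, and the unit principal eigenvector $u$ of $R_0$ satisfies*
$$\lambda_2(R_0)\,u^HR_mu\le\lambda_1(R_0)\,\lambda_N(R_m),\qquad m=1,\dots,M.\tag{4}$$
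- ***E2)*** *(White model) $h\ne0$ and $\nu(h)\ge\sigma_0$.*

*Problem (2) is also exact in the following case.*

- ***E3)*** *(White model) The means $g_1,\dots,g_M$ do not span $\mathbb C^N$, and $h$ is arbitrary.*

The proof is in Appendix C. Case C1) of [1] is the extreme case $\lambda_2(R_0)=0$ of E1). Case C2) falls under the extreme case $\nu(h)=\infty$ of E2). Condition (4) holds whenever every Eve's condition number is at most $\lambda_1(R_0)/\lambda_2(R_0)$. Thus, for $K_b>0$, Lemma 1 and E1) meet exactly at $K_e=K_b$.

In the normalized white model, $\{y:\nu(y)\le1\}$ is the absolutely convex hull of the Eves' means. Cases E2) and E3) together cover every $h$ outside its interior. The next result, proved in Appendix D, shows that no interior point can be added.

**Proposition 2:** *Consider the normalized white model with $\gamma_b>\gamma_e$. Fix $h\in\mathbb C^N$ and a nonempty absolutely convex set $\mathcal K\subseteq\mathbb C^N$. The following are equivalent:*

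1. *$h$ is not an interior point of $\mathcal K$.*
2. *Problem (2) is exact for every finite family of Eves with means in $\mathcal K$ and for all noise powers.*

## IV. OPTIMIZATION IN THE SINR MAXIMIZATION DESIGN

The SDR of Formulation 2 is

$$\begin{aligned}v_{\rm sdr}=\max_{W,\Sigma\succeq0}\quad&\frac{\operatorname{Tr}(R_0W)}{\operatorname{Tr}(R_0\Sigma)+\eta_0}\\ \text{s.t.}\quad&\operatorname{Tr}(W+\Sigma)\le P_{\max},\\&\operatorname{Tr}\big(R_m(W-\gamma_e\Sigma)\big)\le b_m,\quad m=1,\dots,M.\end{aligned}\tag{5}$$

The Charnes–Cooper transformation turns (5) into one SDP [1, Prop. 2]. A second SDP finds an optimal solution of least total power.

**Proposition 3:** *Problem (5) is exact under E1), E2), or E3). More generally, if the exchange condition holds with $\Xi=0$, then every optimal solution of least total power has $W$ of rank one. Under that condition, all optimal solutions have $W$ of rank one provided each Eve satisfies at least one of the following:*

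- *(i) inequality (3c) is strict for all nonzero $z\in\mathcal S$;*
- *(ii) $\operatorname{Tr}(R_mX)=0$;*
- *(iii) $R_m$ does not vanish on the null space of $R_0$.*

Appendix E proves this and checks that it contains Cases C1) and C2) of [1, Prop. 3].

In Example 2 of [1], all means have the same nonzero length and all covariances are the same positive multiple of $I$. Hence E1) holds for every $M$ and every $N\ge2$. Inequality (4) is strict unless an Eve's mean is parallel to Bob's, which has probability zero in that example. So (i) holds almost surely, and every optimal $W$ has rank one, as was observed numerically.

Beyond the exactness threshold, the worst-case loss can also be determined. Let $v_{\rm opt}$ be the optimal value of Formulation 2.

**Proposition 4:** *Fix $\gamma_e>0$ and $1\le c_b<c_e<\infty$. Consider all instances, of any size, with*

$$\lambda_1(R_0)\ge c_b\lambda_2(R_0),\qquad\lambda_1(R_m)\le c_e\lambda_N(R_m),\quad m=1,\dots,M.$$

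*For each such instance, solving two SDPs yields a feasible $(w,\Sigma)$ with*

$$\mathrm{SINR}_0(w,\Sigma)\ge\frac{c_b}{c_e}\,v_{\rm sdr}.$$

*The infimum of $v_{\rm opt}/v_{\rm sdr}$ over these instances equals $c_b/c_e$, even within the white model.*

The proof is in Appendix F.

## V. EXTENSIONS

### A. Exponentially Many Random Eves

Consider the normalized white model with independent means

$$h\sim\mathcal{CN}(0,\kappa_bI),\qquad g_m\sim\mathcal{CN}(0,\kappa_eI),\tag{6}$$

where $\kappa_b,\kappa_e>0$ are fixed. This describes Rayleigh channels estimated with white errors. For $\gamma_b>\gamma_e$, put $\rho=\gamma_b/\gamma_e$ and $r_0=\gamma_e/(1+\gamma_b)$, and define

$$f(r)=\frac{\kappa_b}{\kappa_e}\big(1-(\rho-1)r\big)+\ln(1+\kappa_br),\qquad E^\star=\max_{0\le r\le r_0}f(r).\tag{7}$$

**Proposition 5:** *Under (6), Case E1) holds with probability at least $1-M(1+\kappa_b/\kappa_e)^{-N}$. Moreover, if $N\to\infty$ and $N^{-1}\ln M\to a$, then the following hold with probability tending to one.*

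1. *Fix $\gamma_b>\gamma_e$. If $a<E^\star$, the exchange condition holds, so (2) is exact for all noise powers. If $a>E^\star$, there are noise powers for which (2) has a unique optimal solution, and its $W$ has rank two.*
2. *Fix $\gamma_e$. If $a<\kappa_b/\kappa_e$, then (5) is exact for all noise powers and all $P_{\max}$. If $a>\kappa_b/\kappa_e$, it is inexact for some noise powers and some $P_{\max}$.*

The proof is in Appendix G. For CSI of equal quality ($\kappa_b=\kappa_e$), the range $M<N$ of C2) grows to $M\le e^{(1-\epsilon)N}$ for any fixed $\epsilon>0$. Part 1 also shows that, on the exponential scale, the exchange condition holds for as many random Eves as any guarantee uniform in the noise powers can allow.

Since $f$ is concave, $E^\star=\kappa_b/\kappa_e$ when $\rho\ge1+\kappa_e$, and $E^\star$ is strictly larger otherwise. The increase comes from the AN term $\Xi$ in (3). In particular, $E^\star>\ln(1+\kappa_br_0)$ however large $\kappa_e$ is.

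### B. Constraints on the AN

The exactness arguments for E1)–E3) never change $\Sigma$. Both relaxations therefore remain exact in these cases when $\Sigma$ is restricted to any closed set. This covers the colluding-Eve modification of [1, Prop. 4]. It also covers the choice $\Sigma=0$, which is the cognitive radio beamforming problem.

## VI. CONCLUSION

Exactness of SDR in AN-aided beamforming does not require a direction orthogonal to all the Eves' mean channels. For white covariances, it is enough that Bob's normalized mean avoid the interior of the absolutely convex hull of theirs. For general correlation matrices, an eigenvalue comparison suffices. When that comparison fails, the designs are NP-hard in the worst case, and the worst-case SDR ratio for SINR maximization is $c_b/c_e$. For isotropic Gaussian means and white covariances, exactness for all noise powers persists up to the exponential thresholds of Proposition 5. The corresponding thresholds at prescribed noise powers are not determined here.

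## APPENDIX

### A. A Dual Certificate

The following lemma is used in Appendices B, D, and G.

**Lemma 2:** *Consider the normalized white model with $\gamma_b>\gamma_e$. Suppose that $p_1,\dots,p_M\ge0$, $\ell>0$, and $t\ge0$ satisfy*

$$q:=\ell-t-\sum_mp_m>0,\qquad Y:=\sum_mp_mg_mg_m^H-\ell hh^H-tI\succeq0,$$

$$\gamma_e\lambda_1(Y)<q(1+\gamma_e)+\ell(\gamma_b-\gamma_e).\tag{A1}$$

*Let $W_0$ be Hermitian with $\operatorname{Tr}(YW_0)=0$, and suppose that $b_m=\operatorname{Tr}(R_mW_0)>0$ for $m=0,\dots,M$. Then every feasible point of (2) has $\operatorname{Tr}(W+\Sigma)\ge\operatorname{Tr}W_0$. Equality forces*

$$\Sigma=0,\qquad YW=0,\qquad g_m^HWg_m=g_m^HW_0g_m\ \text{ whenever }p_m>0.\tag{A2}$$

*Proof:* We have $Y=qI+\sum_mp_mR_m-\ell R_0$. Define

$$Z=qI+\gamma_b\ell R_0-\gamma_e\sum_mp_mR_m=q(1+\gamma_e)I+\ell(\gamma_b-\gamma_e)R_0-\gamma_eY.$$

Since $R_0\succeq I$, (A1) gives $Z\succ0$. Also,

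$$\ell b_0-\sum_mp_mb_m=\operatorname{Tr}\big((qI-Y)W_0\big)=q\operatorname{Tr}W_0.$$

Let $s_0,\dots,s_M\ge0$ be the slacks of the constraints in (2). Then

$$q\big(\operatorname{Tr}(W+\Sigma)-\operatorname{Tr}W_0\big)=\operatorname{Tr}(YW)+\operatorname{Tr}(Z\Sigma)+\ell s_0+\sum_mp_ms_m.$$

Every term on the right is nonnegative. In the case of equality all of them vanish, so $\Sigma=0$, $YW=0$, and $\operatorname{Tr}W=\operatorname{Tr}W_0$. If $p_m>0$, then also $\operatorname{Tr}(R_mW)=\operatorname{Tr}(R_mW_0)$. Subtracting the traces gives (A2). ∎

Note that (A1) is automatic when $Y=0$.

### B. Proof of Lemma 1

We reduce from graph 3-colorability, which is NP-complete [18]. Given a simple graph on vertices $1,\dots,n$, let $N=n+1$ and $h=\sqrt{K_b}\,e_N$. Fix a rational $\epsilon>0$ with $2\epsilon\le K_e$, and with $2\epsilon\le K_b$ if $K_b>0$. For $\delta>0$, put $t=2n\delta\epsilon$ and introduce the following Eves:

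- one Eve with mean $\sqrt{K_e}\,e_N$ and weight $(K_b+t)/K_e$;
- for each vertex $j$, an Eve with mean $\sqrt\epsilon\,e_j$ and weight $2\delta(n-\deg j)$;
- for each edge $jk$, two Eves with means $\sqrt\epsilon(e_j\pm e_k)$, each with weight $\delta$.

All the weights $p_m$ are positive, and $\sum_mp_mg_mg_m^H=hh^H+tI$. With $\ell=1$ we get $Y=0$. As $\delta\to0$, we have $q\to1-K_b/K_e>0$, so Lemma 2 applies for small $\delta$.

Let $W_0$ have unit diagonal and all off-diagonal entries equal to $-1/2$. Set $b_m=\operatorname{Tr}(R_mW_0)$. These values lie in $\{N+K_b,\,N+K_e,\,N+\epsilon,\,N+3\epsilon\}$. The correlation matrices and noise powers are thus rational, with numerators and denominators polynomially bounded in $n$.

Suppose that Formulation 1 has a feasible point of power at most $N=\operatorname{Tr}W_0$. By (A2), $|w_j|=1$ at every vertex and $|w_j+w_k|=1$ on every edge. Hence $w_j/w_k=e^{\pm2\pi i/3}$ on every edge. In each connected component, divide by the entry at one vertex. The entries become cube roots of unity and form a proper 3-coloring.

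Conversely, encode a proper 3-coloring by cube roots of unity, and set $w_N=1$ and $\Sigma=0$. Every SINR constraint holds with equality, and the power is $N$.

For Formulation 2, take $P_{\max}=N$ and ask whether Bob's SINR can reach $\gamma_b$. This is the same decision problem. ∎

### C. Proof of Proposition 1

*The exchange.* Let $(W,\Sigma)$ be feasible with $\operatorname{rank}W\ge2$. The range of $W$ meets $\mathcal S$ in a nonzero vector $z$, which we scale so that $zz^H\preceq W$. Put $s=z^HR_0z$ and

$$W'=W-zz^H+sX,\qquad\Sigma'=\Sigma+s\Xi.\tag{A3}$$

Both matrices are positive semidefinite. By (3a), the left side of Bob's constraint is unchanged. By (3c), no Eve's left side increases. By (3b), the power strictly decreases. So $(W,\Sigma)$ is not optimal. Since $W=0$ is infeasible, every optimal $W$ has rank one.

*Case E1).* Take $\mathcal S=u^\perp$, $X=uu^H/\lambda_1(R_0)$, and $\Xi=0$. Then (3a) holds. For $z\in\mathcal S$ we have $z^HR_0z\le\lambda_2(R_0)\|z\|^2$, which gives (3b). Combining this bound with (4) and $z^HR_mz\ge\lambda_N(R_m)\|z\|^2$ gives (3c).

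*Case E2).* If $\sigma_0=0$, then E1) applies. Assume $\sigma_0>0$. We claim that some $x\in\mathbb C^N$ satisfies

$$x^Hh=\sigma_0,\qquad|x^Hg_m|\le\sigma_m\quad\text{for all }m\ge1.\tag{A4}$$

If $\nu(h)=\infty$, take a multiple of the component of $h$ orthogonal to all the $g_m$. Otherwise, note that $\nu$ is a seminorm on their span, with $\nu(g_m)\le\sigma_m$. The Hahn–Banach theorem gives a linear functional on the span that equals $\nu(h)$ at $h$ and is bounded in modulus by $\nu$. Multiplying it by $\sigma_0/\nu(h)\le1$ gives (A4).

Now take

$$\mathcal S=h^\perp,\qquad X=\frac{xx^H}{\sigma_0^2(1+\|x\|^2)},\qquad\Xi=0.$$

By (A4),

$$\operatorname{Tr}(R_0X)=1,\qquad\sigma_0^2\operatorname{Tr}X<1,\qquad\sigma_0^2\operatorname{Tr}(R_mX)\le\sigma_m^2.$$

For $z\in\mathcal S$ we have $z^HR_0z=\sigma_0^2\|z\|^2$ and $z^HR_mz\ge\sigma_m^2\|z\|^2$. This proves (3).

*Case E3).* If $h$ is outside the span of the $g_m$, then E2) applies. Otherwise, some $x\ne0$ is orthogonal to $h$ and to every $g_m$. Given a feasible $(W,\Sigma)$, use the standard construction (see, e.g., [17])

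$$y=Wh/\sqrt{h^HWh},$$

with $y=0$ if $h^HWh=0$. Then $|h^Hy|^2=h^HWh$, and the Cauchy–Schwarz inequality gives $yy^H\preceq W$. Choose $\tau\ge0$ so that $w=y+\tau x$ has $\|w\|^2=\operatorname{Tr}W$. By (1),

$$w^HR_0w=\operatorname{Tr}(R_0W),\qquad w^HR_mw\le\operatorname{Tr}(R_mW)\quad\text{for }m\ge1.$$

So $(ww^H,\Sigma)$ is feasible and has the same power. ∎

### D. Proof of Proposition 2

Suppose that $h\notin\operatorname{int}\mathcal K$ and that all $g_m\in\mathcal K$. If the $g_m$ do not span $\mathbb C^N$, then E3) applies. If they do, $\nu$ is a norm whose open unit ball lies in $\operatorname{int}\mathcal K$. Hence $\nu(h)\ge1$, and E2) applies.

Conversely, let $h\in\operatorname{int}\mathcal K$. Then $ch\in\mathcal K$ for some $c>1$. By absolute convexity, $\mathcal K$ also contains a closed ball of some radius $\epsilon>0$ about the origin. For $t>0$, take the following Eves:

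- mean $ch$, with weight $c^{-2}$;
- means $\epsilon e_j$ for $j\ge3$, each with weight $t/\epsilon^2$;
- the six means $\epsilon e_1$, $\epsilon e_2$, and $\epsilon(e_1+i^ke_2)/\sqrt2$ for $k=0,1,2,3$, each with weight $t/(3\epsilon^2)$.

Then $\sum_mp_mg_mg_m^H=hh^H+tI$. With $\ell=1$, we have $Y=0$ and

$$q=1-c^{-2}-t-Nt/\epsilon^2,$$

which is positive for small $t$.

Choose the noise powers so that $b_m=\operatorname{Tr}R_m$, and apply Lemma 2 with $W_0=I$. The point $(I,0)$ is feasible, so every optimal solution satisfies (A2). The last six Eves force the leading $2\times2$ block of $W$ to be the identity. No optimal $W$ has rank one. ∎

### E. Proof of Proposition 3

The optimal value of (5) is positive, so an optimal $W$ is nonzero. When $\Xi=0$, the exchange (A3) preserves Bob's SINR and feasibility, and it strictly reduces the power. An optimal solution of least power therefore has $W$ of rank one. The construction for E3) also preserves Bob's SINR and feasibility, which proves exactness in that case.

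Now assume that each Eve satisfies (i), (ii), or (iii), and that some optimal $W$ has rank at least two. After (A3), the power constraint and the constraints of Eves of type (i) are strict. Add to $\Sigma$ a small positive multiple of the projector onto the null space of $R_0$. Bob's SINR is unchanged, and the constraints of Eves of type (iii) become strict too. We may then add a small positive multiple of $X$ to $W'$, since this does not affect Eves of type (ii). By (3a), Bob's SINR increases, a contradiction.

In Case C1) of [1, Prop. 3], no $R_m$ is a multiple of $hh^H$, so every Eve satisfies (iii). In Case C2) with $\sigma_0=0$, each $R_m$ is either zero or satisfies (iii). In Case C2) with $\sigma_0>0$, the vector $x$ chosen in (A4) is orthogonal to all the $g_m$. Eve $m$ then satisfies (i) if $\sigma_m>0$ and (ii) if $\sigma_m=0$. ∎

### F. Proof of Proposition 4

*The guarantee.* Let $\theta=c_b/c_e$, let $u$ be a unit principal eigenvector of $R_0$, and put

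$$\tilde R_0=\theta R_0+(1-\theta)\lambda_1(R_0)uu^H.$$

Then $\theta R_0\preceq\tilde R_0\preceq R_0$. Moreover,

$$\lambda_1(\tilde R_0)=\lambda_1(R_0),\qquad\lambda_2(\tilde R_0)=\theta\lambda_2(R_0)\le\lambda_1(R_0)/c_e.$$

Since $c_e>1$, the matrices $\tilde R_0,R_1,\dots,R_M$ satisfy E1).

Replace $R_0$ by $\tilde R_0$ in the numerator of (5) only. The new optimal value is at least $\theta v_{\rm sdr}$. One SDP computes this value, and a second minimizes the power subject to attaining it. The exchange (A3) for $\tilde R_0$ preserves the new numerator and leaves $\Sigma$ unchanged, so the resulting solution has $W=ww^H$. Since $R_0\succeq\tilde R_0$, its true SINR is at least $\theta v_{\rm sdr}$.

*Sharpness.* Fix $\epsilon\in(0,1)$. By compactness of the unit sphere, there are finitely many unit vectors $v_m$ with

$$\max_m|v_m^Hw|^2\ge(1-\epsilon)\|w\|^2\quad\text{for all }w\in\mathbb C^N.$$

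Take

$$R_0=I+(c_b-1)e_1e_1^H,\qquad R_m=I+(c_e-1)v_mv_m^H.$$

Put $b=1+(c_e-1)/N$. Set $b_m=b$ for $m\ge1$, $P_{\max}=1$, and $\eta_0=b/(\gamma_ec_e)$. The point $(I/N,0)$ is feasible for (5), so $v_{\rm sdr}\ge1/\eta_0$.

Let $(w,\Sigma)$ be feasible for Formulation 2, and put $T=\operatorname{Tr}\Sigma$. The constraint of the Eve best aligned with $w$ gives

$$(1-\epsilon)c_e\|w\|^2\le b+\gamma_ec_eT=\frac b{\eta_0}(\eta_0+T).$$

Therefore

$$\mathrm{SINR}_0\le\frac{c_b\|w\|^2}{\eta_0+T}\le\frac{\theta b}{1-\epsilon}\,v_{\rm sdr}.$$

Letting $N\to\infty$ and $\epsilon\to0$ completes the proof. ∎

### G. Proof of Proposition 5

Put $k=\|h\|^2$ and $u=h/\|h\|$. Given $h$, the variables $A_m=|g_m^Hu|^2$ are exponential with mean $\kappa_e$. Condition (4) reads $A_m\le k$ for all $m$. It fails with conditional probability at most $Me^{-k/\kappa_e}$, whose expectation is $M(1+\kappa_b/\kappa_e)^{-N}$. This proves the first assertion.

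For the remaining assertions we condition on $h$. We may assume $|k/N-\kappa_b|\le N^{-1/4}$, since this event has probability tending to one.

**Part 1, $a<E^\star$.** Choose $r\in[0,r_0)$ with $f(r)>a$. Set

$$\beta=\frac r{\gamma_e-\gamma_br},\qquad\alpha=\frac{1+\gamma_b\beta}{1+k},\qquad X=\alpha uu^H,\qquad\Xi=\beta\,\frac{I-uu^H}{N-1},$$

and let $\mathcal S=u^\perp$. Then (3a) holds. Since $r<r_0$, we have $0\le\beta<1$. Also $\alpha\to0$, so (3b) holds for large $N$.

Let $B_m=\|(I-uu^H)g_m\|^2/(N-1)$, which is independent of $A_m$. Because $R_m\succeq I$, condition (3c) follows from $\alpha(1+A_m)-\gamma_e\beta(1+B_m)\le1$. This inequality is equivalent to

$$A_m\le(1+k)\big(1-(\rho-1)r+rB_m\big)-1.$$

We have $\Pr(A_m>y)\le e^{-y/\kappa_e}$ for every real $y$. Averaging over $B_m$, the inequality fails with probability at most

$$\exp\Big(\frac{1-(1+k)(1-(\rho-1)r)}{\kappa_e}\Big)\Big(1+\frac{(1+k)r}{N-1}\Big)^{-(N-1)}=e^{-N(f(r)+o(1))}.$$

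A union bound over the Eves shows that the exchange condition holds with probability tending to one.

**Part 1, $a>E^\star$.** We construct the certificate of Lemma 2 in four steps.

*Step 1: Rewriting the exponent.* Let $r^\star$ attain the maximum in (7), and put

$$x=\frac1{1+\kappa_br^\star},\qquad d=\kappa_ex-(\rho-1),\qquad\ell_0=1+r^\star d.$$

Since $f'(r^\star)=\kappa_bd/\kappa_e$, we have $r^\star=r_0$ if $d>0$ and $r^\star=0$ if $d<0$. Thus $\ell_0=1+r_0\max(d,0)\ge1$, and

$$(\ell_0-1)(1+\gamma_e)+\ell_0(\gamma_b-\gamma_e)=\gamma_e\big(\rho-1+\max(d,0)\big)\ge\gamma_e\kappa_ex.\tag{A5}$$

Using $\kappa_br^\star x=1-x$, we also get

$$E^\star=\ell_0\kappa_b/\kappa_e+J(x),\qquad J(x):=x-1-\ln x.\tag{A6}$$

*Step 2: Selecting Eves.* Choose coordinates with $u=e_1$. Fix $\delta>0$ such that $2\delta<\kappa_ex$ and $E^\star+3\delta\kappa_b/\kappa_e<a$. Write $g(j)$ for the $j$th coordinate of $g$, and put

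$$Q(g)=\frac1{N-2}\sum_{j\ge3}|g(j)|^2.$$

Call a mean $g$ *good* if

$$|g(1)|^2\ge(\ell_0+3\delta)\kappa_bN,\qquad|g(2)|^2\le\delta,\qquad\kappa_ex-\delta\le Q(g)\le\kappa_ex.$$

These three events are independent. The first has probability $e^{-N(\ell_0+3\delta)\kappa_b/\kappa_e}$, and the second has a fixed positive probability. By Cramér's theorem [19], the average of $n$ independent unit-mean exponential variables lies in an open set $O\subset(0,\infty)$ with probability at least $e^{-n(\inf_OJ+o(1))}$. Hence the third event has probability at least $e^{-N(J(x)+o(1))}$.

By (A6) and the choice of $\delta$, the number of good Eves is binomial with exponentially large mean. With probability tending to one, there are at least $n=N^5$ of them. Given the set of good indices, the first $n$ good means are independent, and each has the law of $g$ conditioned on being good.

*Step 3: A diagonal convex combination.* Define

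$$\Pi(g)=\operatorname{diag}\big(|g(1)|^2,\,|g(2)|^2,\,Q(g)I_{N-2}\big),\qquad\xi(g)=gg^H-\Pi(g).$$

Let $D=\operatorname{diag}(1,\omega,\dots,\omega^{N-1})$ with $\omega=e^{2\pi i/N}$, and let $C$ cyclically shift the last $N-2$ coordinates. Consider the $N(N-2)$ unitary matrices $U=C^lD^j$, where $0\le l<N-2$ and $0\le j<N$. Each preserves the conditional law of a good mean and satisfies $\Pi(Ug)=\Pi(g)$.

Averaging $(Ug)(Ug)^H$ over $j$ removes the off-diagonal entries, and averaging over $l$ then gives $\Pi(g)$. So the matrices $\xi(Ug)$ sum to zero. For any fixed Hermitian $A$, at least one of them has $\operatorname{Tr}(A\xi(Ug))\le0$. By symmetry, a good mean therefore satisfies

$$\Pr\big(\operatorname{Tr}(A\xi(g))\le0\big)\ge N^{-2}.\tag{A7}$$

The $n$ sampled matrices $\xi(g_m)$ lie in a real Euclidean space of dimension $N^2$. Suppose that their convex hull misses the origin, and let $A\ne0$ be its point of least norm. Then $\operatorname{Tr}(A\xi(g_m))>0$ for all $n$ samples. By Carathéodory's theorem, $A$ is also the point of least norm in the hull of some $N^2+1$ samples, so it is determined by them. Condition on each possible subset of that size and apply (A7) to the other samples. The probability of missing the origin is at most

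$$\binom n{N^2+1}\big(1-N^{-2}\big)^{n-N^2-1}\longrightarrow0.$$

With probability tending to one, there are thus weights $p_m\ge0$, supported on good Eves and summing to one, such that

$$\sum_mp_mg_mg_m^H=\sum_mp_m\Pi(g_m)=\operatorname{diag}(v_1,\,t,\,vI_{N-2}).\tag{A8}$$

Here $v_1\ge(\ell_0+3\delta)\kappa_bN$ and $0\le t\le\delta<v\le\kappa_ex$.

*Step 4: The rank-two solution.* Set $\ell=(v_1-t)/k$. For large $N$,

$$\ell\ge\ell_0+2\delta,\qquad q=\ell-t-1\ge\ell_0-1+\delta>0.$$

The matrix in Lemma 2 is $Y=\operatorname{diag}(0,0,(v-t)I_{N-2})\succeq0$, and (A1) follows from (A5).

Let $W_0=e_1e_1^H+e_2e_2^H$, and choose the noise powers so that $b_m=\operatorname{Tr}(R_mW_0)$ for all $m\ge0$. Then $(W_0,0)$ is feasible. By Lemma 2 it is optimal, and every optimal solution satisfies (A2). In particular, $\Sigma=0$ and $W$ is supported on its leading $2\times2$ block.

The matrix (A8) has rank at least $N-1$, so at least four weights are positive when $N\ge5$. Let $\tilde g_m\in\mathbb C^2$ consist of the first two coordinates of $g_m$. Almost surely, any four of the matrices $\tilde g_m\tilde g_m^H$ form a basis of the Hermitian $2\times2$ matrices. Indeed, their determinant in a fixed basis is a nonzero polynomial in the real and imaginary parts of Gaussian coordinates. Hence (A2) forces $W=W_0$, and the optimal solution is unique and has rank two.

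**Part 2.** If $a<\kappa_b/\kappa_e$, then $Me^{-k/\kappa_e}\to0$. So E1) holds with probability tending to one, and Proposition 3 applies.

If $a>\kappa_b/\kappa_e$, set $\gamma_b=(1+\kappa_e)\gamma_e$. Then $f'(0)=0$, so $E^\star=\kappa_b/\kappa_e$. Use the noise powers of Step 4 and take $P_{\max}=2$. The point $(W_0,0)$ shows that $v_{\rm sdr}\ge\gamma_b$. A feasible $(w,\Sigma)$ with $\mathrm{SINR}_0\ge\gamma_b$ would give a rank-one optimal solution of (2), contradicting Step 4. Thus $v_{\rm opt}<\gamma_b\le v_{\rm sdr}$. ∎
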